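# Strong\* Functional Detectability of Time-Varying Systems: Existence and Near-Optimality of Finite-Order Observers with Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies functional observers for continuous-time linear time-varying systems with $n$ states and with unknown inputs in the state and measurement equations. The coefficients are known in advance and are only assumed measurable and locally bounded. We show that some causal estimator converges under every vanishing measurement noise if and only if the system is strong\* functionally detectable and has a finite causal gain from some time on. A linear observer of order $n$ then suffices. This extends Hautus's theorem without rank or smoothness assumptions. We also show that every such system, detectable or not, has a linear observer of order $O(n^2\log^2 n)$ whose worst-case error under bounded noise is within a factor $O(\sqrt{n\log n})$ of that of the best nonlinear estimator with unlimited memory. The guarantee holds for every functional at every time, and the factor is optimal up to a logarithm among linear observers of polynomial order. The observers are given in state-transition form. When the measurement matrices are continuous, they can be realized as banks of Stieltjes integrators.

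## I. Introduction

Hautus [1] proved that a functional $z=Lx$ of a time-invariant system with unknown inputs has a stable observer exactly when $y(t)\to0$ implies $z(t)\to0$. This property is called *strong\* functional detectability* (S\*FD). Di Loreto and Ébérard [2] characterized it by invariant zeros and invariant subspaces. Darouach [3] obtained finite rank tests that do not differentiate the unknown input, developed a design based on Sylvester equations, and raised the question of the achievable order.

Much less is known for time-varying systems. Kratz and Liebscher [4] characterized strong observability through successive derivatives. The closest work is that of Tranninger, Seeber, Rueda-Escobedo and Horn [5]. They treat full-state estimation with bounded differentiable coefficients and a uniform rank condition, define detectability by the existence of an exponential observer, and show that Hautus's trajectory condition does not imply this property.

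The difficulty is memory. Hautus's condition concerns the supremum norm. For each fixed time, the Hahn–Banach theorem gives an optimal linear estimator in that norm, a fact known as Smolyak's lemma [6]. That estimator uses the whole past, and the estimators for different times need not share a finite state. The Kalman filter provides such a state for the energy norm only. Exact set-valued observers [7] have growing complexity, and the usual reductions accumulate overestimation; see [8].

This paper shows that a state whose dimension depends only on $n$ always suffices.

- Theorem 2 gives a linear observer of order $O(n^2\log^2n)$ that is within a factor $O(\sqrt{n\log n})$ of the best estimator of any kind, over an infinite horizon. Order $n$ is possible with the factor $2^{O(n^2)}$.
- Theorem 3 is the time-varying form of Hautus's theorem. A convergent estimator exists exactly when the system is S\*FD and has a finite causal gain from some time on.
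- Theorem 4 shows that linear observers of order $q$ cannot guarantee a factor below $\frac18\sqrt{n/\ln 2q}$.

The observers are causal in the measured signals, but their gains may depend on future values of the coefficients. We make no claim about the cost of computing these gains.

Several ideas come from other fields. Lemma 2 adapts the online selection rule of Woodruff and Yasuda [9]. Lemma 6 uses the maximal-volume principle [10]. The recursion on intervals is modelled on Simon's factorization forests [11] and on shortest-path decompositions of graphs [12]. For a stream of points without dynamics, summaries whose size is independent of the length of the stream go back to Chan [13].

Throughout, $|\cdot|$ is the maximum norm of a vector, $|\cdot|_2$ is the Euclidean norm, and $1_S$ is the indicator of $S$. Constants in $O(\cdot)$ are absolute, and $\log n$ there means $\log 2n$. An Auerbach basis is a basis of unit vectors whose coordinate functionals have norm one. Every finite-dimensional normed space has one.

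## II. Preliminaries

Consider, for $t\ge0$,

$$
\dot x=A(t)x+B(t)u+F(t)d,\qquad y=C(t)x+G(t)d,\qquad z=L(t)x, \tag{1}
$$

with $x\in\mathbb R^n$. All coefficients and signals are defined everywhere, Borel measurable and locally bounded. The input $u$ is known, and no bound on $d$ is known.

A *causal estimator* is any rule that forms an estimate at time $t$ from a guess $\hat x_0$ of $x(0)$ and from the values on $(0,t]$ of $u$ and $\tilde y=y+v$. Here $v$ is the measurement noise.

A *trajectory* means a solution $(x,d)$ of (1) with $u=0$. Its *record* is $w=(x(0),y)$, and

$$
\|w\|_t=\max\Big\{|x(0)|,\ \sup_{0<s\le t}|y(s)|\Big\}.
$$

Let $\omega$ be a positive continuous function on $[0,\infty)$. For a row vector $\lambda$, define

$$
e_t(\lambda)=\sup\{\lambda x(t):\ x\text{ a trajectory},\ |x(0)|\le1,\ |y|\le\omega\text{ on }(0,t]\}, \tag{2}
$$

and let $D_t=\{\lambda:e_t(\lambda)<\infty\}$.

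Suppose that $|\hat x_0-x(0)|\le1$ and $|v|\le\omega$. Then no estimator of $\lambda x(t)$ has worst-case error below $e_t(\lambda)$, because both $x$ and $-x$ in (2) are consistent with zero data. Dividing $C$ and $G$ by $\omega$ reduces the problem to $\omega=1$, which we assume unless $\omega$ is displayed.

A *kernel at time $t$* is a linear functional $h$ on all pairs (vector, bounded Borel signal on $(0,t]$), bounded for $\|\cdot\|_t$, such that $h(w)=\lambda x(t)$ along every trajectory for some row $\lambda$. This row is unique and is called the *value* of $h$. The *truncation* of $h$ at $s\le t$ is the functional $(x_0,y)\mapsto h(x_0,y1_{(0,s]})$.

**Lemma 1.**

1. $D_t$ is a subspace, and $e_t$ is a norm on it.
2. A row $\lambda$ is the value of a kernel at time $t$ if and only if $\lambda\in D_t$. The least norm of such a kernel is attained and equals $e_t(\lambda)$.
3. A truncation of a kernel is a kernel.

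*Proof.* 1) The function $e_t$ is the support function of a symmetric convex set. Taking $d=0$ and $x(0)$ small shows that this set contains a neighbourhood of the origin.

2) A kernel with value $\lambda$ has norm at least $e_t(\lambda)$. If $\lambda\in D_t$, then $|\lambda x(t)|\le e_t(\lambda)\|w\|_t$ along every trajectory. Hence $w\mapsto\lambda x(t)$ is well defined on records, and the Hahn–Banach theorem extends it with the same norm.

3) Take a trajectory with $x(s)=0$ and replace $d$ by zero after $s$. This gives $h(x(0),y1_{(0,s]})=0$. The truncation is therefore a linear function of $x(s)$ along trajectories. ∎

The next lemma selects a few points that represent every member of an increasing family of sets.

**Lemma 2.** Let $S_1\subseteq\dots\subseteq S_M$ be bounded subsets of $\mathbb R^m$ with $S_M\subseteq\kappa S_1$, where $\kappa\ge1$. Put $k=m(6+4\log_2\kappa)$. One can select at most $k$ points so that every $s\in S_i$ is a combination $\sum\alpha_ls_l$ of selected points lying in $S_i$, with $\sum|\alpha_l|\le\sqrt k$.

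*Proof.* We may assume that $S_1$ spans $\mathbb R^m$. Select $s_1,\dots,s_{2m}\in S_1$, with repetitions allowed, so that the determinant of $W_0=\sum s_ls_l^\top$ is at least half of its supremum.

Adjoin any $s\in S_1$. By the Cauchy–Binet formula, the $2m+1$ determinants obtained by omitting one vector add up to $(m+1)\det(W_0+ss^\top)$. Each is at most $2\det W_0$, so $s^\top W_0^{-1}s\le3$. It follows that $s^\top W_0^{-1}s\le3\kappa^2$ on $S_M$.

Start with $W=W_0$ and process $i=1,\dots,M$ in order. While some $s\in S_i$ has $s^\top W^{-1}s>1$, select it and add $ss^\top$ to $W$. Each addition at least doubles $\det W$. After $\tau m$ additions, the arithmetic–geometric mean inequality for $W_0^{-1}W$ gives

$$
2^\tau\le1+3\kappa^2\tau\le4\kappa^2\,2^{\tau/2}.
$$

Thus $\tau\le4+4\log_2\kappa$, which bounds the number of points.

At the end of stage $i$, take $\alpha_l=s_l^\top W^{-1}s$. Then $\sum\alpha_ls_l=s$ and $\sum\alpha_l^2=s^\top W^{-1}s\le1$. The Cauchy–Schwarz inequality completes the proof. ∎

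## III. Strong\* Functional Detectability

We keep the definition of [1], [3] and add one condition.

**Definition 1.** System (1) is *S\*FD* if $y(t)\to0$ implies $z(t)\to0$ along every trajectory.

**Definition 2.** System (1) has a *finite causal gain from $t_0$* if there is a constant $\gamma$ such that every trajectory satisfies

$$
|z(t)|\le\gamma\max\Big\{|x(t_0)|,\ \sup_{t_0<s\le t}|y(s)|\Big\},\qquad t\ge t_0. \tag{3}
$$

Bounded records need not come from bounded states or inputs, so we need a substitute for compactness. Put $c_0(x)=|x(0)|$. For an integer $j\ge1$, let $c_j(x)$ be the infimum of $\sup_{(j-1,j]}|y'|$ over trajectories $x'$ that agree with $x$ at times $j-1$ and $j$. Each $c_j$ is a seminorm.

**Lemma 3.** Let $(x^k)$ be trajectories with $\sup_kc_j(x^k)<\infty$ for every $j$. There are a subsequence and a trajectory $x^\infty$ such that $c_j(x^k-x^\infty)\to0$ for all $j\ge0$, and

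$$
\sup_{(j-1,j]}|y^\infty|\le c_j(x^\infty)+2^{-j},\qquad j\ge1 .
$$

*Proof.* The samples $(x(0),\dots,x(J))$ of trajectories form a finite-dimensional space with the seminorm $\max_{j\le J}c_j$. A diagonal subsequence converges in each of these spaces. Its limits form a nonempty affine subspace $\mathcal A_J$, and deleting the last sample maps $\mathcal A_{J+1}$ into $\mathcal A_J$.

For fixed $J$, the images in $\mathcal A_J$ of the later spaces decrease, so they stabilize. The stable images map onto one another. Hence there is an infinite sequence of samples whose initial segments lie in the spaces $\mathcal A_J$. Join consecutive samples by pieces of trajectories that come within $2^{-j}$ of the infimum $c_j$. ∎

The following theorem shows that Definitions 1 and 2 together force a single forgetting rate for all trajectories.

**Theorem 1.** The following statements are equivalent.

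1. System (1) is S\*FD and has a finite causal gain from $t_0$.
2. There are a constant $\bar\gamma$ and a continuous nonincreasing function $\omega>0$, with $\omega(t_0)=1$ and $\omega(t)\to0$, such that every trajectory satisfies

$$
|z(t)|\le\bar\gamma\,\omega(t)\max\Big\{|x(t_0)|,\ \sup_{t_0<s\le t}\frac{|y(s)|}{\omega(s)}\Big\},\qquad t\ge t_0. \tag{4}
$$

*Proof.* Take $t_0=0$. For $\omega$ as in item 2 and any locally bounded $y$,

$$
\limsup_{t\to\infty}\ \sup_{0<s\le t}\frac{\omega(t)}{\omega(s)}|y(s)|\le\limsup_{t\to\infty}|y(t)|. \tag{5}
$$

Together with $\omega(t)\le\omega(s)\le1$, this proves $2\Rightarrow1$.

Now assume item 1. For an integer $J$, let $m_J(x)$ be the infimum of $\|w'\|_J$ over trajectories with $x'(J)=x(J)$. Then $m_J\le\max_{j\le J}c_j$. Replacing the past of a trajectory in (3) gives

$$
|z(t)|\le\gamma\max\Big\{m_J(x),\ \sup_{(J,t]}|y|\Big\},\qquad t\ge J. \tag{6}
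$$

*Step 1: there is $\gamma_1$ such that $\limsup|z|\le\gamma_1\limsup|y|$ whenever $y$ is bounded.*

Fix a free ultrafilter on the positive integers. On trajectories with bounded output, define three seminorms:

- $a(x)$ is the limit of $m_J(x)$ along the ultrafilter;
- $b(x)=\limsup|y|$;
- $a'(x)=\inf\{a(x-x^0):b(x^0)=0\}$.

By (6) and S\*FD, $\limsup|z|\le\gamma\max\{a'(x),b(x)\}$. It suffices to bound $a'$ by a multiple of $b$.

The null space of $a$ has codimension at most $n$. Indeed, for each $J$, any $n+1$ trajectories have a combination with a unit coefficient vector that vanishes at time $J$. The limit of these vectors along the ultrafilter gives a nontrivial combination with $a=0$.

Suppose that no such multiple exists. Then there are $x^k$ with $a'(x^k)=1$, $a(x^k)\le2$ and $b(x^k)\to0$. By finite codimension, we may pass to a subsequence such that both $a$ and $b$ are less than $2^{-k}$ on $x^{k+1}-x^k$.

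Modifying a trajectory on a bounded interval changes none of $a,a',b$. We can therefore modify $x^2,x^3,\dots$ in turn so that the record of $x^{k+1}-x^k$ is bounded by $2^{-k}$ on the whole half-line. Lemma 3 then gives $x^\infty$ with $c_j(x^\infty-x^k)\le2^{1-k}$ for all $j$ and $k$.

Consequently $b(x^\infty)\le b(x^k)+2^{1-k}$ for every $k$, so $b(x^\infty)=0$. But then $a'(x^k)\le a(x^k-x^\infty)\le2^{1-k}$, a contradiction.

*Step 2: uniformity.* Put $\gamma_2=3\gamma+\gamma_1+1$. We claim that, for all integers $S$ and $H$, there is a time $t(S,H)$ such that

$$
t\ge t(S,H),\quad\|w\|_S\le H,\quad\sup_{(S,t]}|y|\le1\quad\Longrightarrow\quad|z(t)|\le\gamma_2 .
$$

Otherwise there are counterexamples $x^k$ at times $t_k\to\infty$. Lemma 3 gives a limit $x^\infty$ with $|y^\infty|\le2$ after $S$ and $\limsup|y^\infty|\le1$. By (6), $|z^k(t_k)-z^\infty(t_k)|\le3\gamma$ for large $k$ in the subsequence. By Step 1, $\limsup|z^\infty|\le\gamma_1$. This contradicts $|z^k(t_k)|>\gamma_2$.

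*Step 3: the weight.* Choose integers $0=S_0<S_1<\cdots$ with $S_{i+1}\ge t(S_i,2^i)$. Let $\omega$ be piecewise linear with $\omega(S_i)=2^{-i}$.

Suppose that $|x(0)|\le1$ and $|y|\le\omega$ on $(0,t]$. If $t\in[S_{i+1},S_{i+2}]$, Step 2 applied to $2^ix$ gives $|z(t)|\le2^{-i}\gamma_2\le4\gamma_2\omega(t)$. If $t\le S_1$, the same final bound follows from (3). Homogeneity gives (4). ∎

## IV. Functional Unknown-Input Observer Synthesis

### A. Observer Structure and Existence Conditions

Since the coefficients may be discontinuous, we write observers in state-transition form.

**Definition 3.** A *linear observer of order $q$* has a state $\xi(t)\in\mathbb R^q$ and matrices $T(t)$, $\Phi(t,s)$ such that

$$
\xi(0)=T(0)\hat x_0,\qquad\xi(t)=\Phi(t,s)\xi(s)+\Gamma(t,s)(u,\tilde y),\quad s\le t. \tag{7}
$$

The map $\Gamma(t,s)$ is linear and depends only on the restrictions of its arguments to $(s,t]$. We require $\xi(t)=T(t)x(t)$ for all $u$ and $d$ whenever $\hat x_0=x(0)$ and $v=0$. The estimate is $\hat z=P(t)\xi$, where $P(t)T(t)=L(t)$.

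The estimation error is thus exactly decoupled from $d$. For $t>0$, the observer of [3] has this form once its feedthrough term is counted as part of the state.

**Theorem 2.** Let $(q,R)$ be either of the following pairs, which depend only on $n$:

- (a) $q=O(n^2\log^2n)$ and $R=O(\sqrt{n\log n})$;
- (b) $q=n$ and $R=2^{O(n^2)}$.

For every system (1) and every positive continuous $\omega$, there is a linear observer of order $q$ with the following property. For each $t\ge0$ and each $\lambda\in D_t$, some row $P$ satisfies $PT(t)=\lambda$ and

$$
|P\xi(t)-\lambda x(t)|\le R\,e_t(\lambda)\max\Big\{|\hat x_0-x(0)|,\ \sup_{0<s\le t}\frac{|v(s)|}{\omega(s)}\Big\} \tag{8}
$$

for all $x(0),\hat x_0,u,d$ and $v$.

The proof occupies Section IV-B. We first deduce the existence theorem. Call an estimator *convergent* if $\hat z(t)-z(t)\to0$ for all $x(0),\hat x_0,u,d$ and every noise with $v(t)\to0$.

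**Theorem 3.** The following statements are equivalent.

1. There is a convergent causal estimator, which may be nonlinear, discontinuous and of unlimited memory.
2. System (1) is S\*FD and has a finite causal gain from some time $t_0$.
3. There is a convergent linear observer of order $n$, started at some time $t_0$.

The observer can be chosen so that $\limsup|\hat z-z|$ is at most a constant multiple of $\limsup|v|$.

*Proof.* The implication $3\Rightarrow1$ is immediate.

$2\Rightarrow3$. Shift $t_0$ to zero and take $\omega$ from Theorem 1. Every row $\lambda$ of $L(t)$ has $e_t(\lambda)\le\bar\gamma\omega(t)$. Theorem 2(b) and (5) give $\limsup|\hat z-z|\le R\bar\gamma\limsup|v|$.

$1\Rightarrow2$. Take $u=0$ and $\hat x_0=0$. A trajectory with $y\to0$, observed with the noise $v=-y$, produces the same data as the zero trajectory. Hence $z\to0$, and the system is S\*FD.

Suppose that (3) fails for every $t_0$. We can then choose inductively times $t_k\ge t_{k-1}+1$ and trajectories $x^k$, with $d^k=0$ on $[0,t_{k-1}]$, such that

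$$
\|w^k\|_{t_k}\le4^{-k},\qquad|z^k(t_i)|\le4^{-k}\quad(i<k),\qquad|z^k(t_k)|=2 .
$$

To do so, take a violation of (3) from time $t_{k-1}+1$ with $\gamma$ sufficiently large, rescale it, and extend it backwards with $d=0$.

For $s_k\in\{0,1\}$, the sum $x=\sum s_kx^k$ is a trajectory, since the initial states are summable and the sum of the inputs is locally finite. Let

$$
\tilde y=\sum_ks_ky^k1_{(t_k,\infty)}.
$$

The noise $\tilde y-y$ is bounded and tends to zero. The data up to time $t_k$ depend only on $s_1,\dots,s_{k-1}$. We may therefore choose $s_k$ so that $|\hat z(t_k)-\sum_{i\le k}s_iz^i(t_k)|\ge1$. The later terms contribute at most $1/3$, so the estimator is not convergent. ∎

### B. Observer Design

We first treat finitely many times $0=\tau_0<\dots<\tau_M$, called *nodes*. Write $D_k,e_k$ for $D_{\tau_k},e_{\tau_k}$. Until the passage to continuous time, intervals are intervals of node indices.

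**Proposition 1.** For either pair $(q,R)$ of Theorem 2, there are spaces $E_k$ of kernels at time $\tau_k$ such that:

1. $\dim E_k\le q$, and truncation maps $E_k$ into $E_{k-1}$;
2. every $\lambda\in D_k$ is the value of a kernel in $E_k$ of norm at most $Re_k(\lambda)$.

The essential point is that $q$ and $R$ do not depend on $M$.

#### 1) Paths

A *step* at $k$ is a triple $\chi=(\chi^-,\chi^+,\varphi)$. Here $\chi^-\in D_{k-1}$, $\chi^+\in D_k$, and $\varphi$ is a bounded functional on signals on $(\tau_{k-1},\tau_k]$ such that

$$
\chi^+x(\tau_k)-\chi^-x(\tau_{k-1})=\varphi(y)
$$

along every trajectory. Its cost is $\|\chi\|=\|\varphi\|$.

A *path* $p$ on $[a,b]$ consists of values $p(a),\dots,p(b)$ and steps joining them. Paths on a given interval form a vector space. We write $\|p\|$ for the sum of the step costs, $\|p\|_{s,t}$ for the part on $[s,t]$, and $*$ for concatenation. By Lemma 1, a path $h$ on $[0,k]$ is the same thing as a kernel at time $\tau_k$, whose norm is the *total cost*

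$$
\operatorname{cost}(h)=e_0(h(0))+\|h\| .
$$

Call a trajectory *unit up to $b$* if $\|w\|_{\tau_b}\le1$. For such a trajectory and a path $p$ on $[a,b]$,

$$
|p(b)x(\tau_b)-p(a)x(\tau_a)|\le\|p\|,\qquad\text{and hence}\qquad e_b(p(b))\le e_a(p(a))+\|p\|. \tag{9}
$$

**Lemma 4.** For $\varepsilon>0$ and any $[a,b]$, there is a space $\mathcal B$ of paths on $[a,b]$, of dimension at most $12n$, such that every path $p$ on $[a,b]$ has the same two end values as some $\beta\in\mathcal B$ with

$$
\|\beta\|\le\sqrt{12n}\,\big(\|p\|+\varepsilon e_a(p(a))\big).
$$

*Proof.* By (9), the set of pairs $(p(a),p(b))$ with $\|p\|+\varepsilon e_a(p(a))\le1$ is bounded. Apply Lemma 2 to this single set, with $\kappa=1$. Let $\mathcal B$ be spanned by one such path for each selected pair, and use homogeneity. ∎

#### 2) Near-optimal design

Let $0<\varepsilon\le1/(2n)$, to be fixed later. Put

$$
\theta=\varepsilon^2,\qquad\rho^2=n\big(10+8\log_2(1/\varepsilon)\big)\ge12n.
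$$

Let $\ell$ be the least integer such that $\delta=2^{-\ell}\le\theta/(6n^3)$.

We temporarily allow paths to jump at a high price. An *augmented step* at $k$ is a pair $(\nu,\chi)$, where $\nu\in D_{k-1}$ and $\chi$ is a step. It joins $\chi^--\nu$ to $\chi^+$ and costs $e_{k-1}(\nu)/\varepsilon+\|\chi\|$. The jumps will eventually be supplied by the observer's own earlier estimates. Until then, all paths use augmented steps.

Inequality (9), and therefore Lemma 4, remain valid. In addition:

- **(J1)** Any $\lambda\in D_{k-1}$ can be joined to $0$ by one step of cost $e_{k-1}(\lambda)/\varepsilon$.
- **(J2)** $0$ can be joined to any $\lambda\in D_k$ by one step of cost at most $e_k(\lambda)/\varepsilon$.

For (J1), use $(-\lambda,0)$. For (J2), use $(\chi^-,\chi)$, where $\chi$ is the last step of an optimal kernel.

Consider a family of paths that start at $a$ and may end at different nodes. Its *width* is the maximum, over $k$, of the dimension spanned by the restrictions to $[a,k]$ of the members that reach $k$.

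Call $[a,b]$ *$(q,\eta)$-good* if some family of width at most $q$ has the following property. For every $k\in[a,b]$ and every path $h$ on $[0,k]$ of total cost at most one, the family contains a path $f$ on $[a,k]$ with

$$
f(a)=h(a),\qquad f(k)=h(k),\qquad\|f\|\le\rho\big(\|h\|_{a,k}+\eta\big). \tag{10}
$$

Both end values are matched exactly. This prevents the factor $\rho$ from compounding in the recursion.

**Lemma 5.** An interval with at most one step is $(12n,\varepsilon)$-good. If $[a,c]$ and $[c,b]$ are $(q,\eta)$-good, then $[a,b]$ is $(q+12n,\eta+\varepsilon)$-good.

*Proof.* In (10), $e_a(h(a))\le1$ by (9). For the first claim, use the trivial paths on $[a,a]$ and the space of Lemma 4.

For the second, take the space $\mathcal B$ of Lemma 4 on $[a,c]$. Use the family of $[a,c]$, together with all concatenations $\beta*f$, where $\beta\in\mathcal B$ and $f$ belongs to the family of $[c,b]$. At each node, the restrictions span a space of dimension at most $q+12n$. The cost bounds add up as required. ∎

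We next define the quantity that limits the depth of the recursion. A *frame* of size $m\ge0$ on $I=[a,b]$ consists of:

- paths $g^1,\dots,g^m$ on $[0,b]$ with $\operatorname{cost}(g^i)\le1$ and $\|g^i\|_{a,b}\le\delta$;
- trajectories $x^1,\dots,x^m$ that are unit up to $b$.

Put $Q(k)=[g^i(k)x^j(\tau_k)]_{i,j}$ and

$$
\operatorname{vol}I=\sup\ \theta^{-m}|\det Q(k)|,
$$

where the supremum is over all frames on $I$ and all $k\in I$. The empty determinant is one. The entries of $Q(k)$ have modulus at most one and its rank is at most $n$, so

$$
1\le\operatorname{vol}I\le(n/\theta)^n. \tag{11}
$$

A frame on $I$ restricts to a frame on every subinterval.

**Lemma 6.** Every interval $I$ has a frame of size at most $n$ with the following property. Let $[s,c]\subseteq I$ have volume at most $2\operatorname{vol}I$. Let $h$ be a path on $[0,c]$ with $\operatorname{cost}(h)\le1$ and $\|h\|_{s,c}\le\delta$. Then some $g=\sum\alpha_ig^i$ with all $|\alpha_i|\le4$ satisfies

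$$
e_c\big(h(c)-g(c)\big)\le4\theta .
$$

*Proof.* Put $V=\operatorname{vol}I$. Choose a frame and a node $k_0\in I$ with $|\det Q(k_0)|\ge\frac23V\theta^m$. Necessarily $m\le n$.

Deleting one path and one trajectory leaves a frame, so every cofactor has modulus at most $V\theta^{m-1}$. The entries of $Q(k_0)^{-1}$ are therefore bounded by $3/(2\theta)$. By (9), the entries of $Q(k)-Q(k_0)$ are bounded by $\delta$ for $k\in I$. Hence $Q(k_0)^{-1}(Q(k)-Q(k_0))$ has spectral norm at most $3n^2\delta/(2\theta)\le1/(4n)$. Since $(1-\frac1{4n})^n\ge\frac34$,

$$
|\det Q(k)|\ge\tfrac12V\theta^m,\qquad k\in I. \tag{12}
$$

Choose the $\alpha_i$ so that $(h(c)-g(c))x^j(\tau_c)=0$ for all $j$. Replacing $g^i$ by $h$ gives a frame on $[s,c]$. Cramer's rule and (12) yield $|\alpha_i|\le4$.

Finally, adjoin to the frame the path $h$ and any trajectory $x$ that is unit up to $c$. This gives a frame of size $m+1$ on $[s,c]$, whose determinant at $c$ is

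$$
\det Q(c)\cdot\big(h(c)-g(c)\big)x(\tau_c).
$$

Its modulus is at most $2V\theta^{m+1}$. Use (12) and take the supremum over $x$. ∎

**Lemma 7.** Let $q\ge12n$ and $\eta\ge\varepsilon$. Suppose that every subinterval of $I=[a,b]$ with volume greater than $2\operatorname{vol}I$ is $(q,\eta)$-good. Then $I$ is $(q+\Delta_q,\eta+\Delta_\eta)$-good, where

$$
\Delta_q=12n(\ell+1)+27n+\rho^2,\qquad\Delta_\eta=(\ell+1+29n)\varepsilon .
$$

*Proof.* By Lemma 5, we may assume $a<b$.

*Blocks.* Cut $I$ into pieces from left to right. A piece starting at $s$ ends at the first $c>s$ with $\operatorname{vol}[s,c]\le2\operatorname{vol}I$, or at $b$ if there is no such node. Removing the last step of a piece leaves a single node or an interval of volume greater than $2\operatorname{vol}I$. By Lemma 5, each piece is $(q+12n,\eta+\varepsilon)$-good.

Group the pieces into blocks $I_j=[t_{j-1},t_j]$ of $2^\ell$ pieces each, the last block possibly having fewer. Apply Lemma 5 along a binary tree of depth $\ell$. Every block is then $(q',\eta')$-good, with

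$$
q'=q+12n(\ell+1),\qquad\eta'=\eta+(\ell+1)\varepsilon.
$$

Let $\mathcal F_j$ be the corresponding family, and let $\mathcal B_j$ be the space of Lemma 4 on $I_j$. Let $\mathcal G$ be spanned by the restrictions to $I$ of the paths of the frame in Lemma 6.

*Paths that end at zero.* For $c\in(a,b]$, put

$$
S_c=\{p(a):\ p\text{ a path on }[a,c],\ p(c)=0,\ \|p\|+\varepsilon e_a(p(a))\le1\}.
$$

These sets increase with $c$, because such paths extend by zero. They lie in $\{e_a\le1/\varepsilon\}$, and by (J1) they contain $\{e_a\le\varepsilon/2\}$.

Apply Lemma 2 with $\kappa=2/\varepsilon^2$. For each selected point, take a defining path for the first set that contains it, and extend this path by zero. These paths span a space $\mathcal Z$ of dimension at most $\rho^2$. For every path $p$ on $[a,c]$ with $p(c)=0$, some $\zeta\in\mathcal Z$ vanishes from $c$ on and satisfies

$$
\zeta(a)=p(a),\qquad\|\zeta\|\le\rho\big(\|p\|+\varepsilon e_a(p(a))\big). \tag{13}
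$$

*The family.* Let $h$ be a path on $[0,k]$ of total cost at most one. If $k\in I_1$, use $\mathcal F_1$. Otherwise $t_j<k\le t_{j+1}$ for some $j\ge1$.

The block $I_j$ is not the last one, so it consists of $2^\ell$ pieces of volume at most $2\operatorname{vol}I$. On one of them, say $[s,c]$, we have $\|h\|_{s,c}\le\delta$. Let $g$ be given by Lemma 6. Then $\|g\|_{a,b}\le4n\varepsilon$, and $e_i(g(i))\le4n$ at every node $i\in I$. By (J2), some step $\chi$ at $c$ joins $0$ to $h(c)-g(c)$ at cost at most $4\varepsilon$.

We form two paths.

- On $I_j$, follow $g$ up to $c$, adding $\chi$ to the step at $c$, and then follow $h$. This path joins $g(t_{j-1})$ to $h(t_j)$ and costs at most $\|h\|_{c,t_j}+8n\varepsilon$. Lemma 4 replaces it by $\beta\in\mathcal B_j$ with $\|\beta\|\le\rho(\|h\|_{c,t_j}+12n\varepsilon)$.
- On $[a,c]$, follow $h-g$, subtracting $\chi$ from the last step. This path joins $h(a)-g(a)$ to $0$ and costs at most $\|h\|_{a,c}+8n\varepsilon$. By (13), it can be replaced by $\zeta\in\mathcal Z$ with $\|\zeta\|\le\rho(\|h\|_{a,c}+13n\varepsilon)$.

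Let $f'\in\mathcal F_{j+1}$ join $h(t_j)$ to $h(k)$ as in (10). Include in the family the path

$$
f=\zeta|_{[a,k]}+g|_{[a,t_{j-1}]}*\beta*f' .
$$

It joins $h(a)$ to $h(k)$, and $\|f\|\le\rho(\|h\|_{a,k}+\eta'+29n\varepsilon)$.

*Width.* At the node $a$, the dimension is at most $n$. Now fix a node in $(t_j,t_{j+1}]$ and restrict to it all members that reach it. The terms $\zeta$ contribute at most $\rho^2$ dimensions. The other terms depend on where the member ends.

- Members ending in $I_{j+1}$ are built from $\mathcal G$, $\mathcal B_j$ and $\mathcal F_{j+1}$, or from $\mathcal F_1$ alone if $j=0$. They contribute at most $13n+q'$ dimensions.
- Members ending in $I_{j+2}$ have so far used only $\mathcal G$ and $\mathcal B_{j+1}$. They contribute at most $13n$.
- Members ending later have so far used only $\mathcal G$. They contribute at most $n$.

The width is therefore at most $q'+27n+\rho^2$. ∎

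*Proof of Proposition 1(a).* By Lemma 7 and induction on $i$, every interval of volume greater than $2^{-i}(n/\theta)^n$ is $(12n+i\Delta_q,\ \varepsilon+i\Delta_\eta)$-good. The case $i=0$ is vacuous by (11). The value $i=\lfloor n\log_2(n/\theta)\rfloor+1$ covers all intervals. Hence $[0,M]$ is $(q,\eta)$-good with

$$
q=O\big(n^2\log^2(1/\varepsilon)\big),\qquad\eta=O\big(\varepsilon n^2\log^2(1/\varepsilon)\big).
$$

Take $\varepsilon=(2n)^{-c}$, with an absolute constant $c$ so large that $\eta\le1$ and $2n\rho\le1/\varepsilon$.

Let $\tilde E_k$ be spanned by the restrictions of the family to $[0,k]$. Restriction maps $\tilde E_k$ into $\tilde E_{k-1}$. Applying (10) to optimal kernels shows that every $\lambda\in D_k$ is the final value of some $f\in\tilde E_k$ with $\operatorname{cost}(f)\le2\rho\,e_k(\lambda)$.

It remains to remove the jumps. Choose such paths for an Auerbach basis of $D_k$ and extend linearly. This gives a linear map $\sigma_k:D_k\to\tilde E_k$ such that $\sigma_k\nu$ has final value $\nu$ and

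$$
\operatorname{cost}(\sigma_k\nu)\le2n\rho\,e_k(\nu)\le e_k(\nu)/\varepsilon .
$$

Define linear maps $\Psi_k$ from augmented paths on $[0,k]$ to kernels by $\Psi_0=\mathrm{id}$ and

$$
\Psi_k\big(f*(\nu,\chi)\big)=\Psi_{k-1}(f+\sigma_{k-1}\nu)*\chi .
$$

The concatenation is defined because $f+\sigma_{k-1}\nu$ ends at $\chi^-$. By induction, $\Psi_k$ preserves final values and does not increase total cost. The formula also shows that truncation maps $\Psi_k\tilde E_k$ into $\Psi_{k-1}\tilde E_{k-1}$. Take $E_k=\Psi_k\tilde E_k$ and $R=2\rho$. ∎

#### 3) Design of order $n$

This design uses ordinary steps. Put $m=12n$, $\vartheta=3^{-m}/2$ and $R_i=\vartheta^{i-m}$. Call a list of seminorms $\pi_1,\dots,\pi_m$ *graded* if the null space of $\pi_1+\dots+\pi_i$ has codimension at most $i$ for every $i$.

**Lemma 8.** Let $\partial:U\to D$ be a linear surjection between finite-dimensional spaces, and let $(\pi_i)$ be graded on $U$. There are a linear right inverse $\sigma$ and a graded list $(\pi_i')$ on $D$ such that

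$$
\sum_i\pi_i'\circ\partial\le\sum_i\pi_i,\qquad\sum_iR_i\,\pi_i\circ\sigma\le\sum_iR_i\,\pi_i' .
$$

*Proof.* The conclusion holds for isomorphisms and is preserved by composition. We may thus assume that $\ker\partial$ is a line, spanned by $\chi_0$. If every $\pi_i(\chi_0)$ is zero, the seminorms descend to $D$ and any $\sigma$ works.

Otherwise, choose $i$ maximizing $3^{-i}\pi_i(\chi_0)$. Choose a linear functional $\phi$ with $\phi(\chi_0)=1$ and $|\phi|\le\pi_i/\pi_i(\chi_0)$. Define $\sigma(\partial\chi)=\chi-\phi(\chi)\chi_0$ and $\hat\pi_j=\pi_j\circ\sigma$. Then $\hat\pi_j\circ\partial\le\pi_j+3^{j-i}\pi_i$, and so

$$
\Big(\sum_{j<i}\hat\pi_j+\vartheta\sum_{j\ge i}\hat\pi_j\Big)\circ\partial\le\sum_j\pi_j .
$$

For $j\ge i$, the null space of $(\hat\pi_1+\dots+\hat\pi_j)\circ\partial$ contains that of $\pi_1+\dots+\pi_j$, as well as the additional vector $\chi_0$. Its codimension is therefore at most $j-1$. In particular, $\hat\pi_1=0$ if $i=1$.

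Put $\hat\pi_j$ in position $j$ for $j<i$, and add $\vartheta\hat\pi_j$ to position $j-1$ for $j\ge\max(i,2)$. The resulting list is graded and satisfies the first inequality. The second follows from $R_{j-1}\vartheta=R_j$. ∎

*Proof of Proposition 1(b).* Let $U_k$ be the space of Lemma 4 on $[k-1,k]$, with $\varepsilon=1/M$. Let $e_k'(\lambda)$ be the infimum of the total cost over paths from node $0$ with final value $\lambda$ and with steps in these spaces. Replacing each step of an optimal kernel gives $e'_k\le2\sqrt m\,e_k$.

We construct linear maps $h_k$ from $D_k$ to kernels, and graded lists $(\pi_i)$ on $D_k$, such that $h_k(\lambda)$ has value $\lambda$ and

$$
\sum\pi_i\le e_k',\qquad\operatorname{cost}(h_k(\lambda))\le\sum R_i\pi_i(\lambda).
$$

At $k=0$, take $\pi_m=e_0$ and all other seminorms zero. Given the list at $k-1$, pull it back to $U_k$ by $\chi\mapsto\chi^-$ and add $\|\chi\|$ to its last member. The result is graded because $\dim U_k\le m$.

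Apply Lemma 8 to the surjection $\chi\mapsto\chi^+$, and set $h_k(\lambda)=h_{k-1}(\chi^-)*\chi$ with $\chi=\sigma\lambda$. Its two inequalities give the two required bounds at $k$. Take $E_k=h_k(D_k)$ and $R=2\sqrt m\,R_1=2^{O(n^2)}$. ∎

#### 4) Passage to continuous time

*Proof of Theorem 2.* For $t\ge0$ and $\lambda\in D_t$, the kernels with value $\lambda$ and norm at most $Re_t(\lambda)$ form a nonempty weak\* compact set. We seek one kernel $h_{t,\lambda}$ in each set, subject to the following conditions: for every $s$, any $q+1$ chosen kernels at times at least $s$ have linearly dependent truncations at $s$.

Each condition is closed, since truncation is weak\* continuous and dependence is expressed by the vanishing of determinants. By Proposition 1, any finite number of the conditions can be satisfied. Tychonoff's theorem gives a choice satisfying all of them.

Let $E_s$ be spanned by the truncations at $s$ of the chosen kernels at times $t\ge s$. Then $\dim E_s\le q$, and truncation maps $E_t$ into $E_s$.

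Let $H_t$ be a column of $q$ kernels spanning $E_t$, and let $T(t)$ be the matrix of their values. Let $(x_u,y_u)$ be the response to $u$ with $x(0)=0$ and $d=0$. Define

$$
\xi(t)=H_t(\hat x_0,\tilde y-y_u)+T(t)x_u(t).
$$

Then $\xi(t)-T(t)x(t)=H_t(\hat x_0-x(0),v)$. Choosing $P$ with $PH_t=h_{t,\lambda}$ gives (8).

Finally, write the truncation of $H_t$ at $s$ as $\Phi(t,s)H_s$. Then

$$
\xi(t)-\Phi(t,s)\xi(s)=H_t\big(0,(\tilde y-y_u)1_{(s,t]}\big)+T(t)x_u(t)-\Phi(t,s)T(s)x_u(s).
$$

If $u$ and $\tilde y$ vanish on $(s,t]$, then $x_u$ is a trajectory on $[s,t]$, and the kernel identities make the right-hand side zero. By linearity, the right-hand side depends only on the restrictions of $u$ and $\tilde y$ to $(s,t]$. This is (7). In particular, $x_u$ need not be stored. ∎

### C. Sharpness of the Error Factor

**Theorem 4.** For every $n$, there is a system (1) with smooth coefficients, one output and one functional for which the following holds with $\omega=1$. If a linear observer of order $q$ has worst-case error at most $R\,e_t(L(t))$ at all times, then

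$$
R\ge\tfrac18\sqrt{n/\ln2q}.
$$

*Proof.* We adapt the classical argument for approximating a ball by a polytope [14]. Take $A,B,F,G$ to be zero, with $|C|_2\le1$ and $|L|_2\le1$. Let $C$ be supported in $(0,1)$ and pass through a $\frac12$-net of the unit sphere. Let $L$ pass through a dense subset of the sphere for $t\ge1$. Then $e_t(L(t))\le2$ for $t\ge1$.

For a continuous function $\phi$ on the Euclidean unit ball, give the observer the following data. The entries of $\hat x_0$ are the values of $\phi$ at the coordinate vectors, $u=0$, and $\tilde y(s)=\phi(C(s))1_{(0,1]}(s)$. These are data for $x=0$ with errors at most $\max|\phi|$.

For $t\ge1$, the map $\phi\mapsto\hat z(t)$ is thus a signed measure $\mu_t$ of total variation at most $2R$. By (7), these measures span a space of dimension at most $q$. Linear functions $\phi$ give exact data for constant trajectories, so $\int a\,d\mu_t(a)=L(t)$. In particular, $q\ge n$. By compactness, every unit vector $\lambda$ equals $\int a\,d\mu$ for some $\mu$ in this space with total variation at most $2R$.

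Let $\bar\mu$ be the sum of the variation measures of an Auerbach basis of the space. It has mass at most $q$, and $|\mu|\le2R\bar\mu$. Therefore

$$
1=\int\langle a,\lambda\rangle\,d\mu\le\tfrac12+2R\,\bar\mu\big\{a:|\langle a,\lambda\rangle|>\tfrac1{4R}\big\}.
$$

For $\lambda$ uniform on the sphere and $|a|_2\le1$, the probability that $|\langle a,\lambda\rangle|>\tau$ is at most $2e^{-n\tau^2/2}$ [14]. Averaging gives $n\le32R^2\ln(8Rq)$. This proves the claim if $R\le q/2$. Otherwise $R>n/2$, and the claim is immediate. ∎

### Particular cases

For a time-invariant system that is S\*FD in the sense of [3], the stable observer of [3, Theorem 4] implies (3). The gain condition is then redundant, and the criterion of Theorem 3 is that of Hautus.

Exponential convergence has an equally direct characterization, without the smoothness and rank assumptions of [5].

**Corollary 1.** Let $\alpha>0$. Suppose that some causal estimator satisfies

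$$
|\hat z(t)-z(t)|\le\gamma\max\Big\{e^{-\alpha t}|\hat x_0-x(0)|,\ \sup_{0<s\le t}e^{-\alpha(t-s)}|v(s)|\Big\}. \tag{14}
$$

Then (4) holds with $t_0=0$, $\omega(t)=e^{-\alpha t}$ and $\bar\gamma=\gamma$. Conversely, this instance of (4) gives a linear observer of order $q$ that satisfies (14) with $R\gamma$ in place of $\gamma$, for either pair $(q,R)$ of Theorem 2.

*Proof.* For the first claim, apply (14) to the trajectories $x$ and $-x$ with zero data. The second claim is (8). ∎

**Corollary 2.** Suppose that $C$ and $G$ are continuous and that the rows of $L(t)$ lie in $D_t$. Let $\tilde y(0)$ also be measured, and include $s=0$ in (8). Then the bound (8) for these rows is achieved by

$$
\xi_\alpha(t)=a_\alpha\hat x_0+\int_{[0,t)}dJ_\alpha\,\tilde y+\int_0^tT_\alpha Bu\,ds,\qquad t\in I_\alpha,
$$

$$
\hat z(t)=\sum_{\alpha:\,t\in I_\alpha}P_\alpha(t)\xi_\alpha(t)+K(t)\tilde y(t).
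$$

Here the $J_\alpha$ are row-valued measures and the $I_\alpha$ are intervals. Each integrator is zero before its interval, and each time belongs to at most $q$ intervals.

*Proof.* On continuous signals, a kernel at time $t$ has the form $a x_0+\int_{[0,t]}dJ\,y$, with no larger norm. This expression satisfies the kernel identity for continuous $d$. By bounded convergence and the monotone class theorem, it does so for all bounded Borel $d$.

The pairs $(a,J|_{[0,t)})$ obtained from $E_t$ form a space $\mathcal M_t$ of dimension at most $q$. Testing with continuous signals that vanish on $[s,t]$ shows that restriction maps $\mathcal M_t$ into $\mathcal M_s$.

By Crawley-Boevey's theorem [15], a real-indexed family of finite-dimensional spaces with compatible linear maps is a direct sum of one-dimensional families supported on intervals. Thus there are pairs $(a_\alpha,J_\alpha)$ and intervals $I_\alpha$ whose restrictions, for $t\in I_\alpha$, form a basis of $\mathcal M_t$ and vanish at times before $I_\alpha$.

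Expand the kernels for the rows of $L(t)$ in this basis, and let $K(t)$ collect their atoms at $t$. Let $X$ be the fundamental matrix of $A$ with $X(0)=I$. Fubini's theorem gives the term in $u$, with

$$
T_\alpha(s)=\Big(a_\alpha+\int_{[0,s]}dJ_\alpha\,CX\Big)X(s)^{-1}.
$$

∎

The last formula says that $dT_\alpha+T_\alpha A\,dt=dJ_\alpha\,C$. This is the time-varying counterpart of the Sylvester equation in [3].

## V. Examples

Both examples are scalar, with $\dot x=F(t)d$, $y=C(t)x$ and $z=L(t)x$.

**Example 1.** Let $F$, $L$ and $C$ be the $3$-periodic indicators of $[0,1)$, $[1,2)$ and $[2,3)$, respectively. Then $z(t)=y(t+1)$, so the system is S\*FD. In each period, however, $z$ takes an arbitrary value before that value is measured. Inequality (3) fails for every $t_0$, and no convergent causal estimator exists. The gain condition cannot be omitted even for periodic systems.

**Example 2.** Let $L=1$, and let $F=C$ be the indicator of $\bigcup_{k\ge0}[k^2,k^2+1]$. Then $z(t)$ is the most recently measured value of $x$. The system is S\*FD and satisfies (3) with $\gamma=1$, so Theorem 3 applies. The trajectory $x\equiv1$ violates (4) for every exponential weight, because the gaps between measurements grow. By Corollary 1, no estimator satisfies (14). Theorem 3 therefore covers systems for which exponential forgetting is impossible.

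## VI. Conclusion

For linear systems with unknown inputs and with measurable, locally bounded coefficients known in advance, a convergent functional estimator exists exactly when the system is S\*FD and has a finite causal gain from some time on. A linear observer of order $n$ then suffices. With order $O(n^2\log^2n)$, a linear observer comes within a factor $O(\sqrt{n\log n})$ of every nonlinear estimator under bounded noise, and this factor is optimal up to a logarithm at polynomial order. Whether order exactly $n$ is compatible with a polynomial factor remains open, as does the efficient computation of the gains.
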